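# The Approximation Threshold of Probabilistic Truth Discovery with Incomplete Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic truth discovery estimates the true values of many objects, and the reliabilities of the sources reporting them, by maximum likelihood. Li, Xu and Ye gave a $(1+\epsilon)$-approximation for the case in which every source reports on every object. Real data rarely have this form. We remove the assumption and determine how well the global optimum can then be approximated. Suppose that each object is reported by at least a fraction $q$ of the sources. The optimal ratio is $2$ for $q\le 1/2$ and $2q/(3q-1)$ for $q\ge 1/2$. If all sources make equally many reports, it is $2/(1+q)$. A deterministic polynomial-time algorithm attains these ratios up to any $\epsilon>0$, and improving any of them would beat the factor 2 for Vertex Cover. The same algorithm is an approximation scheme whenever a random constant fraction of the possible reports is present, even if all reported values are adversarial.

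**Keywords:** truth discovery, missing data, geometric optimization, approximation threshold

## 1 Introduction

Truth discovery is the task of reconciling conflicting reports from sources of unknown reliability. The truth and the reliabilities must be estimated together, which leads to a non-convex problem. The usual alternating methods can stop at a local optimum, so it is natural to ask how close an efficient algorithm can come to the global one.

In applications, most of the source–object table is empty. A crowd worker labels some of the items, and a web site lists some of the products [13]. The probabilistic models used in practice allow for this [18], but the known approximation guarantee does not.

**Truth Discovery with Complete Sources.** Ding, Gao and Xu [7] obtained a $(1+\epsilon)$-approximation for a weight-based model. Li, Xu and Ye [14] obtained one for the probabilistic model, in which each source adds Gaussian noise of its own unknown variance. Their paper is our starting point. It treats each source as a point of $\mathbb R^d$ and finds a good solution in the affine span of a small sample. This has no direct analogue when coordinates are missing: a small sample may leave most objects unreported, and distances between partial vectors violate the triangle inequality. For crowdsourced ratings, Das Sarma, Parameswaran and Widom [5] compute a global maximum of the likelihood when workers share their error rates.

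**Optimization with Missing Entries.** Approximation schemes for clustering incomplete points are known when each point misses a bounded number of coordinates [4,8]. Hu and Reingold [10] estimate a mean robustly from highly incomplete data, under a distributional assumption on the uncorrupted samples. We know of no earlier worst-case approximation guarantee for the probabilistic model with incomplete sources.

### 1.1 Our Results

An instance has *coverage* $q$ if every object is reported by at least a fraction $q$ of the sources. It is *balanced* if all sources make the same number of reports. We measure approximation as in [14] and obtain the following ratios.

| Pattern of reports | Optimal ratio |
|---|---|
| Arbitrary, or coverage $q\le 1/2$ | $2$ |
| Coverage $q\ge 1/2$ | $2q/(3q-1)$ |
| Balanced, coverage $q$ | $2/(1+q)$ |
| Contains a random pattern of constant density | $1$ |

Each ratio is attained up to an arbitrary $\epsilon>0$. The last row holds with high probability once the number of sources exceeds a constant, depending on $\epsilon$ and the density, times the logarithm of the number of objects. The setting of [14] is the endpoint $q=1$.

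The first three rows are optimal unless Vertex Cover can be approximated within a constant below 2. That task is NP-hard under the Unique Games Conjecture [12], and a recent preprint [16] proves it NP-hard without the conjecture.

All four upper bounds follow from one theorem, which applies to every cost that is a nondecreasing concave function of a source's mean error. It also allows categorical objects, and so covers the one-coin Dawid–Skene model [6].

The $(2+\epsilon)$-approximation takes time polynomial in the input length and $1/\epsilon$. For the smaller ratios, the exponent of the running time is a large polynomial in $1/\epsilon$. On complete data the algorithm of [14] remains faster, and it also handles some costs that are not concave.

### 1.2 Our Techniques

We write the cost as a sum of *layers*. In each layer a source is either trusted, and pays for its errors, or discarded, and pays a fixed penalty. We solve a linear relaxation and round all objects at one common quantile, a form of dependent rounding [3]. This loses a factor of at most 2 on each source in each layer. That step is a relative of the 2-approximations for submodular costs with two variables per constraint [9].

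To do better, we use the Sherali–Adams hierarchy [17] and condition on the reliabilities of a few sources. This is the global correlation method of Barak, Raghavendra and Steurer [1]. Its usual error bound is additive, which does not suffice here: errors are unbounded, and one object or a few sources may carry all of the cost. We need three further ingredients.

1. A potential weighted by the penalties is bounded by the cost itself. A constant number of conditionings therefore serves all but an $\epsilon$ share of the cost, however many layers there are.
2. If an object has many reporters that are not discarded, rounding is almost lossless on that object in the *multiplicative* sense (Lemma 3).
3. Sources that report on any other object may lose the factor 2. We charge this loss to the discarded sources, for which the relaxation has already paid.

The last step resembles the $2/(1+q)$-approximation of Karpinski and Zelikovsky for dense Vertex Cover [11]. Our lower bound adapts the padding idea used to show that their ratio is tight [2].

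## 2 Problem Formulation and Main Results

### 2.1 Probabilistic Truth Discovery with Incomplete Sources

There are $n$ sources and $d$ objects. Source $i$ reports a rational number $p_{ij}$ for each $j$ in a set $S_i\subseteq[d]$. Put $d_i=|S_i|$ and $P_j=\{i:j\in S_i\}$, and assume that each $P_j$ is nonempty. The sets $S_i$ form the *pattern* of the instance. We write $N$ for the bit length of the input.

Following [14], the reports are modeled as independent, with $p_{ij}\sim\mathcal N(x_j,\sigma_i^2)$ and $\sigma_i\ge\sigma_0$. Choose units so that $\sigma_0=1$. Up to an additive constant, twice the negative log-likelihood is

$$\sum_i\Big(d_i\ln\sigma_i^2+\frac{e_i(x)}{\sigma_i^2}\Big),\qquad e_i(x)=\sum_{j\in S_i}(x_j-p_{ij})^2 .$$

For fixed $x$, the best choice is $\sigma_i^2=\max\{1,e_i(x)/d_i\}$. It remains to minimize

$$G(x)=\sum_{i=1}^n d_i\,g\Big(\frac{e_i(x)}{d_i}\Big) \tag{1}$$

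over $x\in\mathbb R^d$, where $g$ is the function

$$g_{truth}(t)=\begin{cases}t&0\le t\le 1,\\ 1+\ln t& t\ge1.\end{cases}$$

A source with $d_i=0$ contributes zero. For complete sources, (1) is the objective of [14] up to scaling. The model serves only to define the objective, and our guarantees hold for arbitrary values $p_{ij}$.

Let $\rho(q)=2$ for $q\le 1/2$ and $\rho(q)=2q/(3q-1)$ for $q\ge1/2$.

**Theorem 1.** *Fix $q\in[0,1]$ and consider instances of coverage $q$.*

*(i) For every $\epsilon\in(0,1)$, a $(\rho(q)+\epsilon)$-approximate solution can be found deterministically in time $N^{\mathrm{poly}(1/\epsilon)}$.*

*(ii) A polynomial-time algorithm with constant ratio less than $\rho(q)$ would give a polynomial-time algorithm for Vertex Cover with constant ratio less than 2. This holds even if the reports are polynomially bounded integers.*

*For balanced instances, both statements hold with $2/(1+q)$ in place of $\rho(q)$.*

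**Theorem 2.** *Let $q,\epsilon\in(0,1)$. Include each source–object pair in the pattern independently with probability $q$. Then let an adversary add any further pairs and choose all the values $p_{ij}$. There is a deterministic algorithm with running time $N^{\mathrm{poly}(1/(\epsilon q))}$ such that, with probability at least $1-2d^2e^{-\Omega(\epsilon^2q^8n)}$, it returns a $(1+\epsilon)$-approximate solution for every choice of the adversary.*

### 2.2 The Redundancy of a Pattern

Both upper bounds come from one parameter. For $A\subseteq[n]$, let $\mathrm{vol}(A)=\sum_{i\in A}d_i$.

**Definition 1.** Fix $\eta\in(0,1]$. Given $R\subseteq[n]$, call object $j$ *thin* if $|P_j\setminus R|<\eta n$. Let $\overline R$ be the union of $R$ and the sets $P_j$ of all thin objects. The *redundancy* $\kappa_\eta$ is the largest $\kappa\in[0,1]$ such that

$$\mathrm{vol}(R)\ge\kappa\,\mathrm{vol}(\overline R)\qquad\text{for all }R\subseteq[n].$$

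**Interpretation of the Parameter $\kappa_\eta$.** Think of $R$ as a set of useless sources. After they are removed, the thin objects have few reporters left, and a hard instance can be hidden among those reporters. The redundancy is high when this hidden part is always small compared with $R$. Theorem 3 below gives the ratio $2/(1+\kappa_\eta)+\epsilon$. The algorithm does not need to compute $\kappa_\eta$.

## 3 Solution for General Concave Costs

### 3.1 General description of the algorithm

We now allow each object to be *numerical*, with loss $\ell_{ij}(v)=(v-p_{ij})^2$, or *categorical*, with loss $\ell_{ij}(v)=\mathbf 1[v\ne p_{ij}]$. Categories are coded by arbitrary distinct numbers. We put $e_i(x)=\sum_{j\in S_i}\ell_{ij}(x_j)$ and minimize (1), where $g$ is any fixed function with two properties.

*Property 1.* (Concavity) $g$ is concave and nondecreasing on $[0,\infty)$, with $g(0)=0$ and $g(t)>0$ for $t>0$.

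*Property 2.* (Computability) For rational $t>0$, a rational number in $[g(t),(1+\epsilon)g(t)]$ can be computed in time polynomial in $1/\epsilon$ and the length of $t$.

*Remark 1.* Examples are $g_{truth}$, $\ln(1+t)$, the powers $t^{p/2}$ for $0<p\le2$, and their truncations. Another is the binary entropy of $\min\{t,1/2\}$. For binary categorical objects, this choice makes (1) the negative log-likelihood of the one-coin Dawid–Skene model, with the labels as parameters and each worker's error rate optimized over $[0,1/2]$.

In this section, $1/\epsilon$ is an integer that is at least 10. We use two facts about the losses. First, every sublevel set of $\ell_{ij}$ is an interval, possibly empty or a single point. Second, for $i,i'\in P_j$ and all $v,v'$,

$$\ell_{ij}(v)\le(1+\epsilon)\ell_{ij}(v')+\frac8\epsilon\max\{\ell_{i'j}(v),\ell_{i'j}(v')\}. \tag{2}$$

For a numerical object, $\ell_{ij}(v)\le(1+\epsilon)\ell_{ij}(v')+(2/\epsilon)(v-v')^2$, and $(v-v')^2$ is at most four times the maximum. For a categorical object, the maximum is 1 unless $v=v'$.

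**Lemma 1 (Layers).** *In time $\mathrm{poly}(N,1/\epsilon)$ one can compute finite sets $D_j\subset\mathbb Q$ and positive rationals $t_1<\dots<t_H$ and $\omega_1,\dots,\omega_H$ with the following property. Put $c_i^s=\omega_st_sd_i$ and*

$$F(x)=\sum_{s=1}^HF^s(x),\qquad F^s(x)=\sum_i\min\{c_i^s,\ \omega_se_i(x)\}.$$

*Then every $\beta$-approximate minimizer of $F$ over $D=\prod_jD_j$ is a $(1+O(\epsilon))\beta$-approximate minimizer of $G$.*

*Proof.* Assume that some object has two distinct reports, since otherwise the problem is trivial. If $j$ is categorical, or all its reports agree, let $D_j$ be its set of reported values. Otherwise let $\Delta$ and $W$ be the smallest and largest distances between distinct values reported for $j$. Let $D_j$ contain each reported value $p$ and the points $p\pm\epsilon\Delta(1+\epsilon)^r$ for all integers $r\ge0$ with $\epsilon\Delta(1+\epsilon)^r\le W$.

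In the first case, any value can be moved into $D_j$ without increasing a loss. In the second, first move it to a value $v$ between the extreme reports, and let $p$ be the report nearest to $v$. If $|v-p|<\epsilon\Delta$, move $v$ to $p$. Otherwise move it by at most $\epsilon|v-p|$ to a point of $D_j$. Every loss grows by a factor of at most $(1-\epsilon)^{-2}$. Concavity gives $g(\lambda t)\le\lambda g(t)$ for $\lambda\ge1$, so $G$ grows by at most the same factor.

For $x\in D$, each nonzero $e_i(x)/d_i$ lies between $1/d$ times the least positive loss and the largest loss. Cover this range by a geometric sequence $\tau_0,\tau_1,\dots$ of ratio $1+\epsilon$, which has polynomially many terms. Compute $y_r\in[g(\tau_r),(1+\epsilon)g(\tau_r)]$. Let $\tilde g$ be the least nonnegative, nondecreasing, concave function on $[0,\infty)$ with $\tilde g(\tau_r)\ge y_r$ for all $r$.

Then $\tilde g\le(1+\epsilon)g$. Also $\tilde g(t)\ge g(\tau_r)\ge g(t)/(1+\epsilon)$ on $[\tau_r,\tau_{r+1}]$. The function $\tilde g$ is piecewise linear, vanishes at 0, and is eventually constant. Hence $\tilde g(t)=\sum_s\omega_s\min\{t_s,t\}$, where the $t_s$ are its breakpoints and the $\omega_s$ are its drops in slope. Replacing $g$ by $\tilde g$ in (1) gives $F$. □

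Define the *level* of source $i$ at $x$ by $h_i=|\{s:e_i(x)>t_sd_i\}|$. Let $a_i^s=\mathbf 1[s>h_i]$ indicate that $i$ is trusted in layer $s$. Then

$$F^s(x)=\sum_i\Big(c_i^s(1-a_i^s)+\omega_s\sum_{j\in S_i}a_i^s\,\ell_{ij}(x_j)\Big). \tag{3}$$

The relaxation treats $h_i\in\{0,\dots,H\}$ and $x_j\in D_j$ as separate variables, with $a_i^s$ still defined from $h_i$. A *solution of order $k$*, denoted by $\pi$, specifies a probability distribution of $((h_i)_{i\in A},x_j)$ for every object $j$ and every set $A$ of at most $k$ sources. Any two of these distributions must agree on their common variables.

Each term of (3) involves one source and at most one object, so it has a well-defined expectation. Let $C^s(\pi)$ be the sum of these expectations, and let $C(\pi)=\sum_sC^s(\pi)$. Minimizing $C$ is a linear program of size $(N/\epsilon)^{O(k)}$, whose value is at most $\min_DF$. Conditioning on an event $h_i=h$ of positive probability turns a solution of order $k$ into one of order $k-1$.

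For $u\in(0,1)$, the *quantile vector* $Q(u)\in D$ of $\pi$ is defined by

$$Q_j(u)=\min\{v\in D_j:\Pr[x_j\le v]\ge u\}.$$

It takes at most $\sum_j|D_j|$ distinct values. Set

$$\delta=\epsilon^4,\qquad \zeta=\epsilon^5\eta,\qquad K=\delta^{-2},\qquad B=\frac4{\epsilon\zeta^2\delta^6},\qquad k_0=\lceil B/\epsilon\rceil .$$

The algorithm is as follows.

1. Construct $D$ and $F$ by Lemma 1.
2. Compute an optimal solution $\pi_0$ of order $k_0+K$.
3. For every way of conditioning $\pi_0$ on the levels of fewer than $k_0$ sources, list all quantile vectors of the resulting solution.
4. Return a listed vector that minimizes $F$.

### 3.2 Rounding at a common quantile

Fix a solution $\pi$. To each distribution containing $x_j$, add a variable $U_j$. Given $x_j=v$ and the other variables, $U_j$ is uniform between $\Pr[x_j<v]$ and $\Pr[x_j\le v]$. Thus $U_j$ is uniform on $(0,1)$ and $x_j=Q_j(U_j)$ almost surely. The distributions remain consistent.

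Fix also a layer $s$, and write $a_i,c_i$ for $a_i^s,c_i^s$. Define

$$\alpha_i=\mathbb E\,a_i,\qquad \lambda_{ij}(u)=\omega_s\ell_{ij}(Q_j(u)),\qquad \Lambda_{ij}=\mathbb E[a_i\lambda_{ij}(U_j)].$$

The costs of source $i$ in this layer, before and after rounding, are

$$C_i=c_i(1-\alpha_i)+\sum_{j\in S_i}\Lambda_{ij},\qquad F_i(u)=\min\Big\{c_i,\sum_{j\in S_i}\lambda_{ij}(u)\Big\}.$$

Since $Q_j$ is monotone, the strict and non-strict sublevel sets of $\lambda_{ij}$ are intervals. For subsets of $(0,1)$, $|\cdot|$ denotes length.

**Lemma 2 (Factor two).** *For every source $i$, $\int_0^1F_i(u)\,du\le2C_i$.*

*Proof.* If $\alpha_i\le1/2$, then $F_i\le c_i\le2C_i$. Otherwise let $I=(1-\alpha_i,\alpha_i)$. Fix $j\in S_i$ and $y\ge0$, and let $W=\{u:\lambda_{ij}(u)\le y\}$. We claim that

$$|I\setminus W|\le\Pr[a_i=1,\ U_j\notin W].$$

This is clear if $I\subseteq W$. Otherwise the interval $W$ lies on one side of some point of $I$. It therefore misses one of the two components of $(0,1)\setminus I$, or $\alpha_i=1$. In both cases $|I\cup W|\le\alpha_i$. Hence $|I\setminus W|\le\alpha_i-|W|$, which implies the claim.

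Integrating over $y$ gives $\int_I\lambda_{ij}\le\Lambda_{ij}$. Outside $I$, on a set of length $2(1-\alpha_i)$, we use $F_i\le c_i$. □

*Remark 2.* Sum Lemma 2 over all sources and layers. The best quantile vector of an optimal solution of order 1 is then a 2-approximation for $F$. Thus every instance has a $(2+\epsilon)$-approximation in time $\mathrm{poly}(N,1/\epsilon)$.

To improve the factor, we exclude the extreme quantiles. Let $J=[\epsilon^2,1-\epsilon^2]$ and $L_{ij}=\int_J\lambda_{ij}$. Say that source $i$ is *tied* to object $j$ if

$$\big|\mathrm{Cov}(a_i,\mathbf 1[U_j\le u])\big|>\delta\quad\text{for some }u .$$

The next lemma shows that a few tied sources do little harm, however large their errors are. We write $y_+=\max\{y,0\}$.

**Lemma 3 (One object).** *Let $A\subseteq P_j$ be a nonempty set of sources with $\alpha_i\ge\epsilon$. If at most $\epsilon^5|A|$ of them are tied to $j$, then*

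$$\sum_{i\in A}(\alpha_iL_{ij}-\Lambda_{ij})_+\le40\epsilon\sum_{i\in A}\Lambda_{ij}.$$

*Proof.* Omit the index $j$. Let $\lambda_i^{\max}$ and $\lambda_i^{\min}$ be the maximum and minimum of $\lambda_i$ on $J$.

Suppose first that $i\in A$ is not tied. Every interval $W$ then satisfies

$$\Pr[a_i=1,\ U\in W]\ge\alpha_i|W|-2\delta. \tag{4}$$

The set $\{u:\lambda_i(u)<\lambda_i^{\max}\}$ is an interval that omits a point of $J$, so it lies on one side of that point. The other side is an interval of length at least $\epsilon^2$ on which $\lambda_i\ge\lambda_i^{\max}$. By (4),

$$\Lambda_i\ge(\epsilon^3-2\delta)\lambda_i^{\max}\ge\tfrac12\epsilon^3\lambda_i^{\max}. \tag{5}$$

For $0\le y<\lambda_i^{\max}$, the set $\{u\in J:\lambda_i(u)>y\}$ consists of at most two intervals. Apply (4) to them and integrate over $y$. With (5), this gives

$$\alpha_iL_i\le\Lambda_i+4\delta\lambda_i^{\max}\le(1+8\epsilon)\Lambda_i. \tag{6}$$

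Let $\Sigma=\sum_{i\in A}\Lambda_i$. At least half of $A$ is not tied, so some untied $i'\in A$ has $\Lambda_{i'}\le2\Sigma/|A|$. By (5), $\lambda_{i'}^{\max}\le4\Sigma/(\epsilon^3|A|)$.

Now let $i\in A$ be tied. Apply (2) at two quantiles in $J$ where $\lambda_i$ attains its maximum and its minimum. We get

$$\lambda_i^{\max}\le(1+\epsilon)\lambda_i^{\min}+\frac{32\,\Sigma}{\epsilon^4|A|}.$$

Since $\Pr[U\notin J]=2\epsilon^2$, we also have $\Lambda_i\ge(\alpha_i-2\epsilon^2)\lambda_i^{\min}\ge(1-2\epsilon)\alpha_i\lambda_i^{\min}$. Therefore

$$\alpha_iL_i\le\alpha_i\lambda_i^{\max}\le(1+4\epsilon)\Lambda_i+\frac{32\,\Sigma}{\epsilon^4|A|}. \tag{7}$$

At most $\epsilon^5|A|$ sources are tied. The excesses in (6) and (7) thus sum to at most $8\epsilon\Sigma+32\epsilon\Sigma$. □

Call source $i$ *cheap* in layer $s$ if $c_i\le\epsilon C^s/n$. Call the layer *decorrelated* if, for every object $j$, at most $\zeta n$ non-cheap sources are tied to $j$.

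**Lemma 4 (One layer).** *If layer $s$ is decorrelated and $\kappa=\kappa_\eta$, then*

$$\int_JF^s(Q(u))\,du\le\Big(\frac2{1+\kappa}+46\epsilon\Big)C^s .$$

*Proof.* For a set $A$ of sources, write $c_A=\sum_{i\in A}c_i$ and $C_A=\sum_{i\in A}C_i$. Let $R$ consist of the cheap sources and those with $\alpha_i<\epsilon$. Put $T=\overline R\setminus R$ and $V=[n]\setminus\overline R$.

*Sources in $V$.* A minimum is at most any weighted average of its arguments, so $F_i\le(1-\alpha_i)c_i+\alpha_i\sum_j\lambda_{ij}$. Hence

$$\int_JF_i\le C_i+\sum_{j\in S_i}(\alpha_iL_{ij}-\Lambda_{ij})_+ .$$

An object $j$ reported by a source in $V$ is not thin. The set $A=P_j\setminus R$ therefore has at least $\eta n$ members. All of them have $\alpha_i\ge\epsilon$, and at most $\zeta n\le\epsilon^5|A|$ are tied to $j$. Applying Lemma 3 to each such object gives

$$\sum_{i\in V}\int_JF_i\le C_V+40\epsilon C^s. \tag{8}$$

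*Sources in $R\cup T$.* A source with $\alpha_i<\epsilon$ has $c_i\le C_i/(1-\epsilon)$, and the penalties of the cheap sources total at most $\epsilon C^s$. Thus $c_R\le C_R+3\epsilon C^s$.

By Lemma 2 and the bound $F_i\le c_i$,

$$\sum_{i\in T}\int_JF_i\le\min\{c_T,2C_T\}\le\frac{\kappa\,c_T+2C_T}{1+\kappa}.$$

The penalties are proportional to the $d_i$, so Definition 1 gives $\kappa c_T\le(1-\kappa)c_R$. Consequently

$$\sum_{i\in R\cup T}\int_JF_i\le c_R+\frac{(1-\kappa)c_R+2C_T}{1+\kappa}
=\frac{2(c_R+C_T)}{1+\kappa}\le\frac{2(C_R+C_T)}{1+\kappa}+6\epsilon C^s .$$

Adding (8) proves the lemma. □

### 3.3 The choice of the conditioning

Define

$$\Gamma^s(\pi)=\frac4n\sum_{i,i'\in[n]}c_i^s\,\mathrm{Cov}(a_i^s,a_{i'}^s)^2,\qquad \Gamma(\pi)=\sum_s\Gamma^s(\pi).$$

Sources tied to a common object must be correlated with one another. As a result, the single quantity $\Gamma^s$ controls all objects at once.

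**Lemma 5.** *If $\pi$ has order at least $K$ and layer $s$ is not decorrelated, then $C^s\le B\,\Gamma^s$.*

*Proof.* Some object $j$ has more than $\zeta n$ non-cheap sources tied to it. The function $u\mapsto\mathrm{Cov}(a_i,\mathbf 1[U_j\le u])$ is 1-Lipschitz and vanishes at 0 and 1. For a tied source, its absolute value therefore exceeds $\delta/2$ at some multiple of $\delta$ in $(0,1)$.

There are fewer than $2/\delta$ choices of this multiple and the sign. So there are a set $A$ of at least $\zeta\delta n/2$ non-cheap sources and a $\{0,1\}$-valued function $Y$ of $U_j$ such that $\mathrm{Cov}(a_i,Y)\ge\delta/2$ for all $i\in A$.

Take any $i_1,\dots,i_K\in A$, with repetitions allowed, and let $Z=\frac1K\sum_ra_{i_r}$. The variables $Z$ and $Y$ have a joint distribution, because the order is at least $K$. Since $\mathrm{Var}\,Y\le1/4$, the Cauchy–Schwarz inequality gives $\mathrm{Var}\,Z\ge\delta^2$. Averaging over independent uniform choices of the indices yields

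$$\delta^2\le\frac1{4K}+\Big(1-\frac1K\Big)\frac1{|A|^2}\sum_{i,i'\in A}\mathrm{Cov}(a_i,a_{i'}).$$

As $K=\delta^{-2}$, the average covariance over $A\times A$ is at least $\delta^2/2$. The average squared covariance is then at least $\delta^4/4$. No source in $A$ is cheap, so

$$\Gamma^s\ge\frac4n\cdot\frac{\epsilon C^s}n\cdot\Big(\frac{\zeta\delta n}2\Big)^2\cdot\frac{\delta^4}4=\frac{C^s}B.\qquad\square$$

**Lemma 6.** *Some solution $\pi$ considered in Step 3 satisfies $C(\pi)+B\,\Gamma(\pi)\le(1+\epsilon)C(\pi_0)$.*

*Proof.* Obtain $\pi_{t+1}$ from $\pi_t$ by choosing a source $i'$ uniformly, sampling $h_{i'}$ from its distribution under $\pi_t$, and conditioning on the outcome. Since $C$ is linear, $\mathbb E\,C(\pi_t)=C(\pi_0)$.

Consider the nonnegative potential

$$\Psi(\pi)=\sum_{s,i}c_i^s\,\mathrm{Var}(a_i^s).$$

We have $\Psi(\pi_0)\le C(\pi_0)$, because $\mathrm{Var}(a_i^s)\le1-\mathbb E\,a_i^s$.

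Conditioning on $h_{i'}$ lowers $\mathrm{Var}(a_i^s)$ in expectation by $\mathrm{Var}(\mathbb E[a_i^s\mid h_{i'}])$. For every $s$, the variable $a_{i'}^s$ is a function of $h_{i'}$ with variance at most $1/4$. By Cauchy–Schwarz, the decrease is at least $4\,\mathrm{Cov}(a_i^s,a_{i'}^s)^2$. Thus the step from $\pi_t$ lowers $\Psi$ by at least $\Gamma(\pi_t)$ in expectation, and

$$\sum_{t=0}^{k_0-1}\mathbb E\,\Gamma(\pi_t)\le C(\pi_0).$$

For some $t<k_0$ we get $\mathbb E[C(\pi_t)+B\,\Gamma(\pi_t)]\le(1+B/k_0)C(\pi_0)\le(1+\epsilon)C(\pi_0)$. Some outcome is at most this expectation. □

### 3.4 Main result

**Theorem 3.** *Let $g$ satisfy Properties 1 and 2, and let $\epsilon,\eta\in(0,1)$. For any pattern and any mixture of numerical and categorical objects, a $\big(\frac2{1+\kappa_\eta}+\epsilon\big)$-approximate minimizer of $G$ can be found deterministically in time $N^{\mathrm{poly}(1/\epsilon)/\eta^2}$.*

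*Proof.* Take $\pi$ from Lemma 6. Its order is at least $K$. Put $\beta=\frac2{1+\kappa_\eta}+46\epsilon\ge1$.

By Lemma 4, a decorrelated layer contributes at most $\beta C^s$ to $\int_JF(Q(u))\,du$. By Lemmas 2 and 5, any other layer contributes at most $2C^s\le C^s+B\,\Gamma^s$. Hence

$$(1-2\epsilon^2)\min_uF(Q(u))\le\beta\big(C(\pi)+B\,\Gamma(\pi)\big)\le\beta(1+\epsilon)\min_DF .$$

Apply Lemma 1 and divide $\epsilon$ by a suitable constant. The linear program and the enumeration take time $(N/\epsilon)^{O(k_0+K)}$. □

It remains to bound the redundancy. Only sets $R$ with $\overline R\ne R$ matter, and each such set has a thin object.

*Proof of Theorem 1(i).* The ratio $2+\epsilon$ is given by Remark 2. Under coverage $q$, the existence of a thin object forces $|R|>(q-\eta)n$. For balanced instances this gives $\kappa_\eta\ge q-\eta$.

For general instances with $q\ge1/2$, we have $\mathrm{vol}([n])\ge qnd$ and $\mathrm{vol}([n]\setminus R)\le(1-q+\eta)nd$. Hence

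$$\kappa_\eta\ge1-\frac{1-q+\eta}q\ge\frac{2q-1}q-2\eta .$$

The function $2/(1+\kappa)$ is decreasing and 2-Lipschitz for $\kappa\ge0$, and it equals $\rho(q)$ at $\kappa=(2q-1)/q$. In both cases, apply Theorem 3 with accuracy $\epsilon/2$ and $\eta=\epsilon/8$. □

*Proof of Theorem 2.* Put $\theta=\epsilon q^2/4$, $\xi=q^2\theta/8$ and $\eta=\theta\xi$. Let $P_j^0\subseteq P_j$ be the random part of the pattern, and let $z_j=\mathbf 1_{P_j^0}-q\mathbf 1\in[-1,1]^n$. By Hoeffding's inequality, with probability at least $1-2d^2e^{-\xi^2n/2}$,

$$\langle z_j,z_{j'}\rangle\le\xi n\ \ \text{for all }j\ne j',\qquad |P_j^0\cap P_{j'}^0|\ge q^2n/2\ \ \text{for all }j,j'.$$

Assume these inequalities. Fix $R$ with a nonempty set $X$ of thin objects, and let $I=[n]\setminus R$.

We claim that $|\overline R\setminus R|\le\theta n$. This is clear if $|I|\le\theta n$. Otherwise each $j\in X$ has $\langle z_j,\mathbf 1_I\rangle<\eta n-q|I|\le-q|I|/2$. By Cauchy–Schwarz,

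$$\frac{|X|^2q^2|I|^2}4\le|I|\,\Big\|\sum_{j\in X}z_j\Big\|^2\le|I|\big(|X|n+|X|^2\xi n\big).$$

Thus $2\xi\le1/|X|+\xi$, so $|X|\le1/\xi$. Each thin object adds fewer than $\eta n$ sources to $R$, which proves the claim.

It follows that $\mathrm{vol}(\overline R\setminus R)\le\theta nd$. For any $j\in X$ we also have

$$\mathrm{vol}(R)\ge\mathrm{vol}(P_j)-\eta nd=\sum_{j'}|P_j\cap P_{j'}|-\eta nd\ge q^2nd/4 .$$

Therefore $\kappa_\eta\ge1/(1+\epsilon)$, and $2/(1+\kappa_\eta)\le1+\epsilon/2$. Apply Theorem 3 with accuracy $\epsilon/2$. □

*Remark 3.* These two proofs concern only the pattern. Theorems 1(i) and 2 therefore hold for all the costs in Remark 1, and for mixed numerical and categorical data.

## 4 Matching Lower Bounds

We return to $g=g_{truth}$ with numerical objects. The reduction encodes Vertex Cover by conflicting reports. It then raises the coverage by adding sources that contradict one another.

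*Proof of Theorem 1(ii).* There is nothing to prove for $q=1$. Increasing $q$ only restricts the instances, and both ratios are continuous in $q$. So we may assume that $q$ is rational, with $1/2\le q<1$ in the general case and $0<q<1$ in the balanced case.

Put $\theta=(2q-1)/q$ in the general case and $\theta=1$ in the balanced case, and let $w=\theta q/(1-q)$. In both cases the claimed threshold equals $(w+1)/(w+\frac12)$. Suppose that an algorithm has a smaller constant ratio $\beta$. Fix an integer $r\ge2$ so large that

$$\beta\,\frac{r+1}{r-1}\Big(w+\frac12+\frac2r\Big)-w+\frac1r\le1-\frac1r. \tag{9}$$

By the Nemhauser–Trotter theorem [15], approximating Vertex Cover within any given ratio reduces to the case in which every cover contains at least half of the vertices. Take such a graph, with $\nu$ vertices and $\mu\ge1$ edges. By passing to a constant number of disjoint copies, we may assume that $\nu\ge r$ and that $n=\nu/(1-q)$ is an integer.

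*Construction.* Create one source for each vertex, and $b=qn=n-\nu$ further sources called *spoilers*. Create one object for each edge, and $m=nb\mu$ *padding* objects. Thus $d=m+\mu$. Let $M=(4nd)^r$ and $L=\ln M^2$.

On each edge object, the two endpoints report $-M$ and $M$, and spoiler $l\in[b]$ reports $(2l+1)M$. Every report on a padding object is 0. These reports are assigned as follows.

- In the general case, every vertex source reports on every padding object. Each padding object also gets $\theta b=b-\nu$ spoilers, chosen in cyclic order. Each spoiler then makes $\theta m$ padding reports, and each padding object has $b$ reporters.
- In the balanced case, each source reports on all padding objects, except that it omits one for each of its edge reports. No object is omitted by two sources. Each source then makes exactly $m$ reports, and each padding object has at least $n-1\ge b$ reporters.

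The instance has coverage $q$ and polynomially bounded integer reports. A vertex source has $m\le d_i\le m+\mu$, and a spoiler has $\theta m\le d_i\le\theta m+\mu$. Note that $\theta b=w\nu$.

*From a cover to a solution.* Let $X$ be a minimum cover. Give each edge object the value reported by its endpoint outside $X$, or the value $M$ if there is no such endpoint. Give each padding object the value 0.

Vertex sources outside $X$ pay nothing. Every error is at most $2nM$ in absolute value, so any other source pays at most $d_i(1+\ln(4n^2M^2))\le d_i(1+1/r)L$. These sources have volume at most $(|X|+w\nu+1)m$. Hence

$$\min G\le\Big(\frac{|X|}\nu+w+\frac1r\Big)\Big(1+\frac1r\Big)\nu mL. \tag{10}$$

*From a solution to a cover.* Let $x$ be the output of the algorithm. Call source $i$ *rejected* if $|x_j-p_{ij}|\ge M$ for some $j\in S_i$. A rejected source pays at least $d_i\ln(M^2/d)\ge d_i(1-1/r)L$.

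The reports on an edge object are at least $2M$ apart, so at most one of its reporters is not rejected. The rejected vertex sources therefore form a cover $X'$, and at least $b-1$ spoilers are rejected. Hence

$$G(x)\ge\Big(\frac{|X'|}\nu+w-\frac1r\Big)\Big(1-\frac1r\Big)\nu mL. \tag{11}$$

If $|X|\le(\frac12+\frac1r)\nu$, then (9)–(11) give $|X'|\le(1-\frac1r)\nu\le2(1-\frac1r)|X|$. Otherwise $|X'|\le\nu<\frac{2}{1+2/r}|X|$. In both cases $X'$ approximates the minimum cover within a constant less than 2. □

*Remark 4.* The balanced instances above have $\kappa_\eta\ge q-\eta$. So as $\eta\to0$, the function $2/(1+\kappa)$ in Theorem 3 is best possible at every value of $\kappa$, under the same hardness of Vertex Cover.
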